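# MATCHING THE BEST LINEAR DISCRIMINANT AT MOST PRIORS: POLYNOMIAL TIME AND OPTIMAL EXPONENTS

Claude

*Autonomous unpublished manuscript*

In two-class discrimination on $\mathbb R^d$, suppose nothing is assumed about the posterior probabilities, and a rule is wanted whose risk is within $\varepsilon$ of that of the best linear rule. At a fixed prior this is a standard hard problem. For normal observations the best algorithms take time $d^{O(1/\varepsilon^2)}$, and there is strong evidence that this is necessary, even for hyperplanes through the origin. It is shown here that for such hyperplanes the difficulty is confined to one short interval of priors. For each fixed $\beta>0$, a plug-in rule computed in time polynomial in $d$ and $1/\varepsilon$ has excess risk at most $\varepsilon$ at every prior outside an interval of length $\beta$. This holds for a wide class of distributions of the observations, including all isotropic log-concave ones. In the normal case the exponent of $d$ is of order $\beta^{-2}$. Against arbitrary hyperplanes, again in the normal case, the excess risk averaged over priors is brought below $\varepsilon$ with an exponent of order $1/\varepsilon$. Both exponents are optimal among statistical query procedures. Under a standard lattice assumption, polynomial time against arbitrary hyperplanes is impossible on any fixed fraction of the priors.

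## 1. Introduction

Let $X\in\mathbb R^d$, $d\ge2$, be a vector of measurements on an object whose class is $Y\in\{0,1\}$. The training sample consists of independent copies of $(X,Y)$. The distribution of $X$ is denoted by $\mu$. A rule is a measurable function $g:\mathbb R^d\to\{0,1\}$, and for $\pi\in[0,1]$ its risk is

$$R_\pi(g)=\pi P[Y=0,\,g(X)=1]+(1-\pi)P[Y=1,\,g(X)=0].$$

If the two classes are equally represented in training, $2R_\pi(g)$ is the probability of error when class 0 has prior probability $\pi$. In general $R_\pi(g)$ is proportional to the probability of error at prior odds $\pi P[Y=0]:(1-\pi)P[Y=1]$. So $\pi$ will be called the prior, although it can also be read as a misclassification cost. For any two rules,

$$R_\pi(g)-R_\pi(h)=E[(Y-\pi)(h-g)].\tag{1.1}$$

For a unit vector $w$ and $t\in\mathbb R$, let $h_{w,t}(x)=1\{w\cdot x\ge t\}$. Let $\mathscr H_1$ be the class of all these rules, and $\mathscr H_0$ the subclass with $t=0$. A procedure returns a rule $\hat g_\pi$ for each $\pi$, and its excess risks are

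$$\mathscr E_i(\pi)=R_\pi(\hat g_\pi)-\inf_{h\in\mathscr H_i}R_\pi(h),\qquad i=0,1.$$

The rule $\hat g_\pi$ need not be linear. No assumption is made about the distribution of $Y$ given $X$. In computer science this problem is called agnostic learning of halfspaces.

A sample of size $O(d/\varepsilon^2)$ contains enough information to make the excess risk at most $\varepsilon$. The obstacle is computation, and the literature on it, which mostly takes $\pi=1/2$, has results of two types.

On the achievability side, Kalai, Klivans, Mansour and Servedio (2008) showed that polynomial regression succeeds for log-concave $\mu$, in time $d^{k}$ with $k\to\infty$ as $\varepsilon\to0$. For normal $\mu$ one can take $k=O(\varepsilon^{-2})$; see Diakonikolas, Kane and Nelson (2010) and, for procedures returning linear rules, Tikhonov and Vasilyan (2026). Time polynomial in both $d$ and $1/\varepsilon$ has been obtained by restricting the noise or by weakening the goal. Awasthi, Balcan and Long (2017) and Diakonikolas, Kontonis, Tzamos and Zarifis (2020, 2022) come within a constant multiple of the best risk. For the uniform distribution on the sphere, Daniely (2015) makes the multiple any fixed number above one. When the classes overlap, such guarantees allow an excess risk that does not tend to zero.

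On the bound side, Diakonikolas, Kane, Pittas and Zarifis (2021) proved that statistical query procedures need cost $d^{\Omega(1/\varepsilon^2)}$ for normal $\mu$, already against $\mathscr H_0$. Bounds for all algorithms, under lattice assumptions, are in Tiegel (2023), Diakonikolas, Kane and Ren (2023) and Huang and Juba (2026).

Marron (1983) found that the slow statistical rates of nonparametric discrimination are caused by exceptional priors, and that averaging over $\pi$ squares the rate. This paper asks whether the computational barrier is also caused by exceptional priors. Against $\mathscr H_0$ it is: the problem can be solved in polynomial time away from a single critical prior. Against $\mathscr H_1$, averaging replaces the exponent $\varepsilon^{-2}$ by $\varepsilon^{-1}$, and this is optimal for query procedures. Only the one number $\pi$ is varied. By contrast, the smoothed analysis of Chandrasekaran, Klivans, Kontonis, Meka and Stavropoulos (2024) perturbs all the measurements presented to the competing rules.

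Several tools are borrowed. Estimating a direction from the observations near a trial hyperplane is the localization method of the constant-multiple papers above. Combining it with polynomial approximation is the idea of Daniely (2015), which is the closest earlier work. Correcting an estimated posterior until its residuals pass a family of tests comes from Hébert-Johnson, Kim, Reingold and Rothblum (2018) and Gopalan, Hu, Kim, Reingold and Wieder (2023). The negative term in (4.4) below has been used to improve statistical rates by Hu and Wu (2024) and Okoroafor (2026). Here the localization is done around the level sets of the estimated posterior itself. This makes the approximation error comparable with that negative term, and allows different priors to be compared.

To state the assumption on $\mu$, fix $M\ge1$ and $\alpha\in\{1,2\}$, and let $W(z)=M\exp(-|z/M|^\alpha)$. Call $\mu$ *regular* if, for all orthonormal $u,v$, the pair $(u\cdot X,v\cdot X)$ has a density $f$ such that

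i) $f(s,z)\le W(s)W(z)$ on $\mathbb R^2$;

ii) $f(s,z)\ge1/M$ on $[-1/M,1/M]^2$.

The standard normal distribution is regular with $\alpha=2$. Every isotropic log-concave distribution is regular with $\alpha=1$ and an absolute constant $M$; see Lovász and Vempala (2007), and Diakonikolas et al. (2020), who use nearly the same condition. Regularity is preserved by mixing. With a change of $M$, it is also preserved by reweighting with a function bounded above and below. Apart from $M$ and $\alpha$, the distribution $\mu$ need not be known.

Following Kearns (1998), a *query of tolerance* $\tau$ names a function $\psi(x,y)$ with $|\psi|\le1$ and receives any number within $\tau$ of $E\psi(X,Y)$. A *query procedure of cost* $T$ makes at most $T$ queries of tolerance $1/T$ and at most $T$ arithmetic operations. Its query functions and its output can be evaluated in $T$ operations. If each query is answered by an average over fresh observations, Hoeffding's inequality shows that all the answers are valid with probability $1-\gamma$, using sample size and time $T^{O(1)}\log(2/\gamma)$. So the achievability results below are also results about ordinary algorithms.

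## 2. Main theorems

The main result is the following.

**THEOREM 1.** *There are a constant $B$ and a nonincreasing function $k(\beta)$, depending only on $M$ and $\alpha$, with the following property. For $\beta,\varepsilon\in(0,1)$ and $k=k(\beta)$, there is a query procedure of cost $(dk)^{Bk}\varepsilon^{-B}$ which returns a function $\hat q:\mathbb R^d\to[0,1]$. Whenever $\mu$ is regular, the rules $\hat g_\pi=1\{\hat q>\pi\}$ satisfy*

$$\mathscr E_0(\pi)\le\varepsilon\quad\text{for all }\pi\text{ outside an interval of length }\beta .$$

*When $\alpha=2$, one may take $k(\beta)=\lceil B\beta^{-2}\rceil$.*

Note that $k$ does not depend on $\varepsilon$. As $\beta$ decreases, the exceptional intervals can be made to close down on one point.

**COROLLARY.** *For each distribution of $(X,Y)$ with regular $\mu$, and each $\varepsilon$, there is a prior $\pi^*$ with the following property. If $j\ge1$ and $|\pi-\pi^*|>2^{-j}$, then an algorithm given only $M,\alpha,j,\varepsilon,\pi$ and the training sample attains $\mathscr E_0(\pi)\le2\varepsilon$ with probability at least $0.9$. Its time is $(dk)^{O(k)}\varepsilon^{-O(1)}$, where $k=k(2^{-j})$.*

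For arbitrary hyperplanes, the error criterion is the average over priors.

**THEOREM 2.** *There is an absolute constant $B$ such that, for each $k\ge1$, a query procedure of cost $(dk)^{Bk}$ returns a function $\hat q$ with the following property. Whenever $\mu$ is standard normal, the rules $\hat g_\pi=1\{\hat q>\pi\}$ satisfy*

$$\int_0^1\mathscr E_1(\pi)_+\,d\pi\le \frac Bk,\qquad \sup_\pi\mathscr E_1(\pi)\le \frac B{\sqrt k}.$$

In the bound results, one family of distributions is hard at every prior in an interval.

**THEOREM 3.** *Fix $a\in(0,1/2)$. Let $k$ be sufficiently large, let $d>k^2$, and put*

$$A=\frac{a}{1600\sqrt k},\qquad T=(d-1)^{k/16}.$$

*Let $I\subset[a,1-a]$ be a closed interval of length $\beta$. There are distributions $P_v$, indexed by the unit vectors of $\mathbb R^{d-1}$ and all having standard normal $\mu$, and a valid way of answering queries under each, such that the following holds. Let $v$ be uniformly distributed. For every procedure making at most $T$ queries of tolerance $1/T$, and every $\pi\in I$, with probability at least $1-2/T$,*

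a) $\mathscr E_0(\pi)>A$, *if* $\beta\le A$;

b) $\mathscr E_1(\pi)>A^2/\beta$, *if* $\beta>A$.

*For procedures whose rules belong to $\mathscr H_0$, conclusion a) holds for every $\pi\in[0,1]$.*

**THEOREM 4.** *Suppose that for some $b>0$ an algorithm, running in time polynomial in $d$ and $1/\varepsilon$, satisfies*

$$\int_0^1P[\mathscr E_1(\pi)\le\varepsilon]\,d\pi\ge b$$

*whenever $\mu$ is standard normal. Then the worst-case lattice problems GapSVP and SIVP can be approximated within polynomial factors in quantum polynomial time.*

Section 3 explains these results heuristically. Theorem 1 and its corollary are proved in Section 4, Theorem 2 in Section 5, and Theorems 3 and 4 in Section 6. Part a) of Theorem 3 is essentially the bound of Diakonikolas et al. (2021), read over an interval of priors. Part b) needs a further construction.

**REMARK 2.1.** For normal $\mu$, the theorems determine the order of the optimal exponent of $d$ for query procedures. Let $\varepsilon\le\beta\le1/4$. When the exponent is large and $d$ exceeds its square, the orders are as follows.

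| Requirement | Against $\mathscr H_0$ | Against $\mathscr H_1$ |
|---|---|---|
| Excess risk $\le\varepsilon$ at all priors (known) | $\varepsilon^{-2}$ | $\varepsilon^{-2}$ |
| Average positive excess risk $\le\varepsilon$ | $\varepsilon^{-1}$ | $\varepsilon^{-1}$ |
| Excess risk $\le\varepsilon$ outside a set of measure $\beta$ | $\beta^{-2}$ | $(\beta\varepsilon)^{-1}$ |

The upper bound in the last entry follows from Theorem 2 and Markov's inequality. The lower bounds follow from Theorem 3 and Fubini's theorem, with $I$ of length $A$ in the second row and of length $2\beta$ in the third.

**REMARK 2.2.** Theorem 1 does not say that a prescribed prior, such as $1/2$, avoids the exceptional interval. But when $\mu$ is symmetric about the origin, the interval is centered at a median of $\hat q(X)$, as shown in Section 4. The user can then check whether the guarantee covers the prior of interest.

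**REMARK 2.3.** Estimating the posterior is useful here even though the competing rules are linear. By the last assertion of Theorem 3, a query procedure that chooses its rules from $\mathscr H_0$ needs an exponent of order $\varepsilon^{-2}$ at every prior.

**REMARK 2.4.** For any function $p$ with values in $[0,1]$, $\int_0^1R_\pi(1\{p>\pi\})\,d\pi=\frac12E(Y-p)^2$. So Theorem 2 also gives

$$E(Y-\hat q)^2\le\inf_{w,F}E\{Y-F(w\cdot X)\}^2+2B/k,$$

where $F$ ranges over all monotone functions into $[0,1]$. No smoothness of the link $F$ is needed.

**REMARK 2.5.** The polynomials in Theorem 1 have high degree, and no claim is made about practical speed. The best $k(\beta)$ for $\alpha=1$ is not determined here.

## 3. Motivation for varying $\pi$

This section is heuristic. Let $\mu$ be normal, and suppose that

$$P[Y=1\mid X=x]=\tfrac12+\tfrac14\sin(\omega v\cdot x),$$

with $v$ unknown and $\omega$ a large multiple of $\sqrt k$. The oscillation is nearly orthogonal to all polynomials of degree $k$, so a procedure of cost $d^k$ sees only the constant $1/2$. The rule $h_{v,0}$ gains about $\delta=k^{-1/2}$ from the oscillation. At $\pi=1/2$ this gives the known barrier. But if $|\pi-1/2|$ is much larger than $\delta$, a constant rule beats $h_{v,0}$, and the example is harmless.

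In general, let $q$ be the part of the posterior that can be computed. If a linear rule differs from $1\{q>\pi\}$ on a set of probability $m$, then it can be located to within about $m$. Its gain from the part of the posterior that remains hidden is then about $\delta m$. Against this, it pays $|q(x)-\pi|$ at each point of disagreement. So it can profit only where $|q-\pi|\lesssim\delta$. Each $x$ is in that position for a set of priors of length about $\delta$, and the average profit is $\delta^2=1/k$. This is Marron's squaring of the rate, with computing time in the role of sample size.

Now suppose that linear rules make a profit at two well separated priors. The level sets of $q$ are nested, so the two rules must be nearly nested as well. Parallel hyperplanes allow this, and Theorem 3 b) uses them. Two halfspaces through the origin, however, differ on two opposite wedges of comparable probability. They cannot be nearly nested without being nearly equal. This is why Theorem 1 has only one exceptional interval.

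## 4. Proof of Theorem 1

In this section and the next, $B$ denotes a positive constant which depends only on $M$ and $\alpha$, and which may change from line to line. Constants with subscripts keep their values. Fix positive integers $k$ and $J$. For unit vectors $u$ and $w$, write

$$w=u\cos\theta+v\sin\theta,\qquad S=u\cdot X,\qquad Z=v\cdot X,\qquad X^\perp=X-Su,$$

where $v$ is a unit vector orthogonal to $u$ and $\sin\theta\ge0$.

Some of the functions to be averaged are unbounded. If $E\psi^2\le K$, truncating $\psi$ at $\pm2K/\tau$ changes its mean by at most $\tau/2$. Hence one query of tolerance $\tau^2/(4K)$ gives $E\psi$ to within $\tau$. Vector means are found one coordinate at a time.

The first two lemmas locate a linear rule from an approximation to it.

**LEMMA 4.1.** *Let $\kappa,\sigma\in(0,1]$ and $r\le\sqrt2$. Suppose each unit vector $u$ is assigned a vector $V(u)\perp u$ of norm at most one, with $V(u)\cdot v\ge\kappa$ whenever $\|u-w\|\le r$ and $\sin\theta\ge\sigma$. Start within distance $r$ of $w$, and repeatedly replace $u$ by the unit vector in the direction of $u+\kappa\sigma V(u)$. Then within $2(\kappa\sigma)^{-2}+1$ steps some iterate has $\sin\theta<\sigma$.*

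To see this, note that while $\sin\theta\ge\sigma$ one has $V\cdot w\ge\kappa\sigma$, and so

$$\|u+\kappa\sigma V-w\|^2\le\|u-w\|^2-\kappa^2\sigma^2 .$$

Since $\|u+\kappa\sigma V\|\ge1$, normalization is projection onto the unit ball and does not increase the distance to $w$. The lemma follows.

**LEMMA 4.2.** *Given a rule $g$, a list of unit vectors can be found, at a cost polynomial in $d$, $J$ and the time needed to evaluate $g$, with the following property. For every unit vector $w$, some $u$ in the list has*

$$\sin\theta\le B\,\mu(g\ne h_{w,0})+1/J .$$

To prove this, for $\sigma\in\{1/J,2/J,\dots,1\}$ define

$$\Gamma=\{|S|\le\sigma/(2M)\},\qquad V_0(u)=E[(g-h_{u,0})1_\Gamma X^\perp].$$

Estimate $V_0(u)$ to within $\sigma/(32M^4)$ in norm. Project the estimate on the orthogonal complement of $u$ and normalize it, unless it is zero, to get $V(u)$.

Fix $w$, and let $m=\mu(g\ne h_{w,0})$. Condition i) gives $\|V_0\|\le B\sigma$ and $E[Z^21_\Gamma]\le B\sigma$. Suppose that $\cos\theta\ge0$ and $\sin\theta\ge\sigma$. Then $(h_{w,0}-h_{u,0})Z\ge0$ everywhere, and $h_{w,0}-h_{u,0}=1$ on the rectangle

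$$-\sigma/(2M)\le S<0,\qquad 1/(2M)\le Z\le1/M .$$

By condition ii) and the Cauchy–Schwarz inequality,

$$V_0\cdot v\ge\sigma/(8M^4)-B\sqrt{m\sigma}.$$

There is a constant $B_1$ such that this is at least $\sigma/(16M^4)$ when $\sigma\ge B_1m$. For such $\sigma$, Lemma 4.1 applies with $r=\sqrt2$ and a constant $\kappa$ depending only on $M$ and $\alpha$.

Run the iteration for every $\sigma$, from each of two opposite starting points, and list all the iterates. One of the starting points is within $\sqrt2$ of $w$. If $B_1m\le1$, the smallest $\sigma\ge B_1m$ on the grid gives the assertion. Otherwise any $u$ will do. This proves Lemma 4.2.

Next the estimated posterior is constructed. Given $q:\mathbb R^d\to[0,1]$, let

$$g_j=1\{q>j/J\},\qquad j=0,\dots,J,$$

and let $\mathscr L$ be the union of the lists found for $g_0,\dots,g_J$. The *slabs* of $u$ are the sets $\{i/J\le u\cdot x<(i+1)/J\}$, for integers $-J^2\le i<J^2$. The *tests* of $q$ are the functions $g_j$, together with all products of a monomial in $x$ of degree at most $k$ and the indicator of a slab of some $u\in\mathscr L$.

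**LEMMA 4.3.** *For $\tau\in(0,1)$, at a cost polynomial in $(dk)^k$, $J$ and $1/\tau$, one can find $q$ and its list $\mathscr L$ so that $|E[(Y-q)\psi]|\le\tau$ for every test $\psi$ of $q$.*

By condition i) and Hölder's inequality, every test satisfies $E\psi^2\le K$, where $K=(Bk)^{2k}$. Start with $q=0$. At each stage find $\mathscr L$, and estimate $E[(Y-q)\psi]$ to within $\tau/4$ for every test. If all the estimates are at most $3\tau/4$ in absolute value, stop.

Otherwise a test has been found for which, after a possible change of sign, $E[(Y-q)\psi]\ge\tau/2$. Replace $q$ by $q+\tau\psi/(2K)$, truncated to $[0,1]$. Truncation does not increase $|Y-q|$, so $E(Y-q)^2$ falls by at least $\tau^2/(4K)$. There are therefore at most $4K/\tau^2$ updates. The value $q(x)$ is computed by replaying the updates in order, and each of them uses only $x$ and the preceding value. This proves Lemma 4.3.

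Now define the error of approximating a step by a polynomial,

$$e_k(y)=\min_{\deg P\le k}\int|1\{z\ge y\}-P(z)|\,W(z)\,dz .$$

This is a Lipschitz function of $y$, uniformly in $k$. A minimizer $P_y$ satisfies $\int|P_y|W\le2\int W$, and so $\int_{-1}^1|P_y|\le B$. Expansion in Legendre polynomials shows that its coefficients have absolute sum at most $B^k$. Hence there is a constant $B_2\ge1$ such that, for every unit vector $v$, the coefficients of $P_y(v\cdot x)$ have absolute sum at most $(B_2d)^k$. From here on, $q$ is the function given by Lemma 4.3 with $\tau=J^{-3}(B_2d)^{-k}$.

**LEMMA 4.4.** *For every $u\in\mathscr L$ and every $w$ and $t$,*

$$|E[(Y-q)h_{w,t}]|\le\int W(s)\,e_k\Big(\frac{t-s\cos\theta}{\sin\theta}\Big)\,ds+\frac BJ,\tag{4.1}$$

*where the integral is read as zero if $\sin\theta=0$.*

For the proof, choose a point $s_i\in[i/J,(i+1)/J]$ for each slab. Let $\tilde h$ equal $1\{s_i\cos\theta+Z\sin\theta\ge t\}$ on slab $i$, and zero outside the slabs. Then $\tilde h$ differs from $h_{w,t}$ only if $|S|\ge J$ or $|w\cdot X-t|\le1/J$. By condition i), this has probability at most $B/J$. If $\sin\theta=0$, then $\tilde h$ is a sum of at most $2J^2$ tests, and (4.1) follows.

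Otherwise put $y(s)=(t-s\cos\theta)/\sin\theta$, and choose $s_i$ to minimize $e_k(y(s))$ over its interval. Let $\tilde P$ equal $P_{y(s_i)}(Z)$ on slab $i$, and zero outside the slabs. By condition i),

$$E|\tilde h-\tilde P|\le\sum_i e_k(y(s_i))\int_{i/J}^{(i+1)/J}W(s)\,ds\le\int W(s)\,e_k(y(s))\,ds .$$

Also $\tilde P$ is a linear combination of tests whose coefficients have absolute sum at most $2J^2(B_2d)^k$. Thus $|E[(Y-q)\tilde P]|\le2/J$. Since $|Y-q|\le1$, this proves Lemma 4.4.

Let $\delta_k=\sup_ye_k(y)+\int e_k(y)\,dy$. Approximation by a constant gives $e_k(y)\le\int_{|y|}^\infty W$. Since $W$ has an exponential moment, polynomials are dense in $L_1(W)$, and $e_k(y)$ decreases to zero for each $y$. Dini's theorem and dominated convergence show that $\delta_k\downarrow0$.

When $W$ is a multiple of a centered normal density, Freud's Jackson–Favard inequality gives more; see Freud (1977) and Lubinsky (2007). It states that, for absolutely continuous $F$,

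$$\min_{\deg P\le k}\int|F-P|\,W\le Bk^{-1/2}\int|F'|\,W .$$

Applying it to ramps that converge to the step at $y$ gives

$$e_k(y)\le Bk^{-1/2}W(y).\tag{4.2}$$

In particular, $\delta_k\le Bk^{-1/2}$ when $\alpha=2$.

For $t=0$ the integral in (4.1) is at most $B\delta_k\sin\theta$. Indeed, if $\sin^2\theta\le1/2$ it is at most $M|\tan\theta|\int e_k$, and otherwise it is at most $B\sup e_k$. For $h\in\mathscr H_0$ define

$$\rho(h)=\min_j\mu(h\ne g_j).$$

Lemmas 4.2 and 4.4 now give a constant $B_3$ such that, with $\delta=B_3\delta_k$,

$$|E[(Y-q)h]|\le\delta\rho(h)+B/J\qquad\text{for all }h\in\mathscr H_0.\tag{4.3}$$

For any rule $h$, let $D_j(h)=E[\,|q-j/J|\,1\{h\ne g_j\}]$. By (1.1) and the definition of $g_j$,

$$R_{j/J}(g_j)-R_{j/J}(h)=E[(Y-q)h]-E[(Y-q)g_j]-D_j(h).\tag{4.4}$$

Call $j$ *exceptional* if $D_j(h)<\delta\rho(h)$ for some $h\in\mathscr H_0$. If $j$ is not exceptional, then (4.3), (4.4) and the fact that $g_j$ is a test show that

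$$R_{j/J}(g_j)-\inf_{h\in\mathscr H_0}R_{j/J}(h)\le B/J.\tag{4.5}$$

The main step is to show that the exceptional indices are close together.

**LEMMA 4.5.** *There is a constant $B_4$ such that, if $i$ and $j\ge i+2$ are both exceptional, then $(j-i)/J<B_4\delta$.*

First consider any $h,h'\in\mathscr H_0$ whose normal vectors make the angle $\theta$. In a plane containing these vectors, the sets $\{h=1,h'=0\}$ and $\{h=0,h'=1\}$ are wedges of angle $\theta$. By conditions i) and ii) in polar coordinates, each has probability between $\theta/B$ and $B\theta$. So there is a constant $B_5$ with

$$\mu(h=1,h'=0)\le B_5\,\mu(h=0,h'=1).\tag{4.6}$$

Now let $h$ and $h'$ be rules that make $i$ and $j$ exceptional. Put $\ell=(j-i)/J$, and choose an integer $l$ such that $l-i$ and $j-l$ are both at least $(j-i)/3$. Let

$$\Sigma=\mu(h=0,\,g_l=1)+\mu(h'=1,\,g_l=0).$$

On the first of these sets, $h\ne g_i$ and $q-i/J\ge\ell/3$. On the second, $h'\ne g_j$ and $j/J-q\ge\ell/3$. Therefore

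$$\ell\,\Sigma/3\le D_i(h)+D_j(h')<\delta\{\rho(h)+\rho(h')\}.\tag{4.7}$$

The same two sets cover $\{h=0,h'=1\}$. Hence (4.6) gives $\mu(h=1,h'=0)\le B_5\Sigma$. Outside the two sets and $\{h=1,h'=0\}$, one has $h=g_l=h'$. Thus $\rho(h)$ and $\rho(h')$ are both at most $(1+B_5)\Sigma$, and (4.7) becomes

$$\ell\,\Sigma<6(1+B_5)\,\delta\,\Sigma .$$

The inequality is strict, so $\Sigma>0$, and Lemma 4.5 follows.

To finish the proof of Theorem 1, let $\hat q=\lceil Jq\rceil/J$. Then $\hat g_\pi=g_j$ with $j=\lfloor J\pi\rfloor$. By (1.1), moving from $j/J$ to $\pi$ changes a difference of risks by at most $1/J$. So (4.5) and Lemma 4.5 give $\mathscr E_0(\pi)\le B/J$ outside an interval of length $B_4\delta+2/J$.

Let $k(\beta)$ be the least integer $k\ge1/\beta$ for which $B_4\delta\le\beta/2$. Any larger $k$ also serves, and for $\alpha=2$ one may use $\lceil B\beta^{-2}\rceil$. Take $J=\lceil B/\min(\varepsilon,\beta)\rceil$ with $B$ large. Since $1/\beta\le k$, the cost in Lemma 4.3 has the stated form. This completes the proof of Theorem 1.

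To verify Remark 2.2, suppose $\mu$ is symmetric, so that $Eh=1/2$ for all $h\in\mathscr H_0$. Let $l$ be the least index with $Eg_l\le1/2$. Then $l/J$ is a median of $\hat q$. For $j>l$,

$$\rho(h)\le2\mu(h=1,\,g_l=0)\le2JD_j(h)/(j-l),$$

so $j$ can be exceptional only if $(j-l)/J<2\delta$. The same argument with $g_{l-1}$ treats $j<l-1$. With the constants above taken large enough, all the exceptional priors are within $\beta/2$ of $l/J$.

To prove the corollary, let $\mathscr A_i$ be the procedure of Theorem 1 for $\beta=2^{-i}$, run on enough observations that all its answers are valid with probability $0.9$. Let $p_i(\pi)$ be the probability that it has $\mathscr E_0(\pi)>\varepsilon$. If $p_i(\pi)$ and $p_i(\pi')$ both exceed $2/3$, then some valid run fails at both priors, and so $|\pi-\pi'|\le2^{-i}$. The sets

$$\Pi_j=\{\pi:p_i(\pi)>2/3\text{ for all }i\le j\}$$

therefore decrease and have diameters at most $2^{-j}$. Choose $\pi^*$ in the closure of every nonempty $\Pi_j$.

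If $|\pi-\pi^*|>2^{-j}$, then $\pi\notin\Pi_j$, so some $\mathscr A_i$ with $i\le j$ succeeds at $\pi$ with probability at least $1/3$. Run each of $\mathscr A_1,\dots,\mathscr A_j$ ten times, and keep the rule with least empirical risk on $B\varepsilon^{-2}\log(2j)$ new observations. Hoeffding's inequality completes the proof.

## 5. Proof of Theorem 2

Let $\mu$ be standard normal. Let $\varphi$ and $\Phi$ be the standard normal density and distribution function on the line. Lemma 4.2 is replaced by the following.

**LEMMA 5.1.** *Given a rule $g$, a list of unit vectors can be found, at a cost polynomial in $d$, $J$ and the time needed to evaluate $g$, with the following property. For every $w$ and $t$, some $u$ in the list has*

$$\varphi(t)\sin\theta\le B(1+t^2)\,\mu(g\ne h_{w,t})+1/J .$$

To prove this, put $h=h_{w,t}$, $m=\mu(g\ne h)$ and $r=1/(1+|t|)$. It may be assumed that $\varphi(t)\ge1/J$ and $m\le b_0r^2\varphi(t)$, for a small absolute constant $b_0$, since otherwise any $u$ will do. In particular $r\ge1/J$.

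First a starting point is found. One has $E[hX]=\varphi(t)w$, and the normal tail bound gives

$$\|E[(g-h)X]\|\le Bm\sqrt{\log(e/m)}\le Bb_0\sqrt{\log(e/b_0)}\;r\varphi(t).$$

For small $b_0$ this is at most $r\varphi(t)/4$. Estimate $E[gX]$ to within $1/(4J^2)$, which is also at most $r\varphi(t)/4$, and normalize. The result is within $r$ of $w$.

Next, for $\sigma\in\{1/J,\dots,1\}$ and for each multiple $t'$ of $1/J$ in $[-J,J]$, define

$$\Gamma=\{|S-t'|\le\sigma\},\qquad V_0(u)=E[g1_\Gamma X^\perp].$$

Form $V(u)$ as before, from an estimate of $V_0(u)$ with error at most $\varphi(3)/(16J^2)$. Run the iteration of Lemma 4.1 with $\kappa=\varphi(3)/8$ for every pair $(\sigma,t')$, and list all the iterates.

Consider the run in which $|t'|\le|t|$, $|t'-t|\le1/J$, and $\sigma$ is the smallest grid value not less than $16m/\{\varphi(3)^2\varphi(t)\}$. Such a value exists when $b_0$ is small. The interval $[t'-\sigma,t'+\sigma]$ either has one half inside $[-|t|,|t|]$ or lies inside $[-2,2]$. Hence

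$$\mu(\Gamma)\ge\sigma\varphi(t)/4\ge1/(4J^2).$$

Suppose that $\|u-w\|\le r$ and $\sin\theta\ge\sigma$. Then $\cos\theta\ge0$ and $\sin\theta\le r$. For $|s-t'|\le\sigma$, the number $y(s)=(t-s\cos\theta)/\sin\theta$ satisfies

$$|y(s)|\le\frac{|t|(1-\cos\theta)+2\sigma}{\sin\theta}\le|t|\sin\theta+2\le3 .$$

Since $E[hZ\mid S=s]=\varphi(y(s))$, it follows that

$$V_0\cdot v\ge\varphi(3)\mu(\Gamma)-\sqrt{m\,\mu(\Gamma)}\ge\varphi(3)\mu(\Gamma)/2 .$$

Also $\|V_0\|\le\mu(\Gamma)$, because $S$ and $X^\perp$ are independent. Thus $V\cdot v\ge\kappa$, and Lemma 4.1 gives an iterate with $\sin\theta<\sigma\le Bm/\varphi(t)+1/J$. This proves Lemma 5.1.

Now take $J=k$, and construct $q$ and $\hat q$ as in Section 4, using these lists. Lemmas 4.3 and 4.4 hold with $W=\varphi$. By (4.2), the integral in (4.1) is at most

$$Bk^{-1/2}\int\varphi(s)\varphi(y(s))\,ds=Bk^{-1/2}\varphi(t)\sin\theta .$$

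Fix $j$ and $h=h_{w,t}$, and let $m=\mu(h\ne g_j)$. Lemma 5.1 and the bound $\sin\theta\le1$ give

$$|E[(Y-q)h]|\le Bk^{-1/2}\min\{\varphi(t),\,(1+t^2)m\}+B/k .$$

Let $p=\Phi(-|t|)$ and $\bar m=\max(p,m)$. The usual normal tail bounds give $1+t^2\le B\log(e/p)$ and $\varphi(t)\le Bp\log(e/p)$. Use the first of these when $m\le p$. When $m>p$, use the second and the monotonicity of $x\log(e/x)$. This yields, with $\delta=B_6k^{-1/2}$,

$$|E[(Y-q)h]|\le\delta m\log(e/\bar m)+B/k.\tag{5.1}$$

It remains to show that the logarithm does no harm on average. Let $Q$ be the quantile function of $q(X)$, and let $z_0=\mu(g_j=0)$. The function $|Q(z)-j/J|$ is nonincreasing on $(0,z_0)$ and nondecreasing on $(z_0,1)$. Among sets of measure $m$, its integral is therefore least on some closed interval $\Lambda$ containing $z_0$. Hence

$$D_j(h)\ge\int_\Lambda|Q(z)-j/J|\,dz.\tag{5.2}$$

Since $\min(z_0,1-z_0)\le p+m$, every $z\in\Lambda$ has $\min(z,1-z)\le3\bar m$. So on $\Lambda$,

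$$\log(e/\bar m)\le L(z),\qquad\text{where } L(z)=\log\frac{3e}{\min(z,1-z)} .$$

Substitute (5.1) and (5.2) into (4.4), and pass from $j/J$ to $\pi$ as before. The resulting bound no longer depends on $h$:

$$\mathscr E_1(\pi)\le\int_0^1\big(\delta L(z)-|Q(z)-\pi|\big)_+\,dz+B/k .$$

The right side is at most $\delta\int L+B/k$, which is the second assertion of the theorem. For fixed $z$, the integral over $\pi$ of the integrand is at most $\delta^2L(z)^2$. Thus

$$\int_0^1\mathscr E_1(\pi)_+\,d\pi\le\delta^2\int_0^1L(z)^2\,dz+B/k\le B/k .$$

This completes the proof of Theorem 2.

## 6. Proofs of Theorems 3 and 4

Both proofs use a posterior with two parts. One is a visible trend, which makes a different hyperplane appropriate for each prior. The other is an oscillation, which rewards the same small hidden tilt of all these hyperplanes. In this section $S$ and $Z$ are independent standard normal variables, $I=[\pi_0,\pi_0+\beta]$, and $\lambda=a/2$.

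**LEMMA 6.1.** *Let $\omega\ge100$, $A=\lambda/(160\omega)$ and $\Delta=\min(A,A^2/\beta)$. There are a function $q_0:\mathbb R\to I$ and a number $\Omega\ge0$ with the following property. For each $\pi\in I$ there is a linear rule $h(S,Z)$, passing through the origin if $\beta\le A$, such that*

$$E\big[\{q_0(S)+\lambda\sin(\Omega S+\omega Z)-\pi\}\,h\big]\ge U(\pi)+2\Delta,$$

*where $U(\pi)=E(q_0(S)-\pi)_+$.*

To prove this, let $f$ be a centered normal density with variance in $[1,2]$. Suppose that $\nu\ge100$, $|t|\le2$ and $\cos\nu t=1$. Two integrations by parts give

$$\int_t^\infty\sin(\nu y)f(y)\,dy\ge\frac{f(t)}\nu-\frac1{\nu^2}\int|f''|\ge\frac1{40\nu},\tag{6.1}$$

because $f(t)\ge\varphi(2)/\sqrt2>0.038$ and $\int|f''|\le1$.

If $\beta\le A$, take $q_0=\pi_0$, $\Omega=0$ and $h=1\{Z\ge0\}$. By (6.1), the sine contributes at least $4A$. Also $E[(q_0-\pi)h]\ge U(\pi)-\beta$. This proves the lemma in this case.

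If $\beta>A$, take

$$q_0(s)=\pi_0+\beta\min(s_+,1),\qquad\theta=A/\beta,\qquad\Omega=\omega/\theta .$$

For $\pi\in I$ let $t_0=(\pi-\pi_0)/\beta$. Choose $t$ with $\cos\Omega t=1$ and $|t-t_0|\le4/\Omega\le\theta$, and let $h=1\{S+\theta Z\ge t\}$. Since $\Omega S+\omega Z=\Omega(S+\theta Z)$, (6.1) shows that the sine contributes at least $\lambda/(40\Omega)=4A\theta$.

The rule $1\{S\ge t_0\}$ attains $U(\pi)$ against the trend. The rule $h$ differs from it only if $|S-t_0|\le\theta(1+|Z|)$. Since $|q_0(S)-\pi|\le\beta|S-t_0|$,

$$U(\pi)-E[(q_0-\pi)h]\le\beta\,\varphi(0)\,\theta^2E(1+|Z|)^2\le2\beta\theta^2=2A\theta .$$

The net gain is at least $2A\theta=2\Delta$, and Lemma 6.1 is proved.

For Theorem 3, take $\omega=5\sqrt k$, so that $A$ has the stated value. The sine must first be made exactly orthogonal to polynomials of low degree.

The squared modulus of the $j$th normalized Hermite coefficient of $e^{i\omega z}$ is $e^{-\omega^2}\omega^{2j}/j!$. The sum of these over $j\le k$ is at most $\exp\{k-(1-e^{-1})\omega^2\}\le e^{-14k}$. For a real polynomial $P$ of degree at most $k$, Gaussian hypercontractivity gives $\|P\|_4\le3^{k/2}\|P\|_2$. Hölder's inequality then gives $\|P\|_2\le3^k\|P\|_1$. Therefore

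$$|E[P(Z)e^{i\omega Z}]|\le e^{-7k}3^k\|P\|_1\le e^{-5k}\|P\|_1 .$$

By the Hahn–Banach theorem there are functions $r_1$ and $r_2$, bounded by $e^{-5k}$, such that $\cos\omega z-r_1(z)$ and $\sin\omega z-r_2(z)$ are orthogonal to all such $P$. Define

$$G(s,z)=\lambda\sin(\Omega s)\{\cos\omega z-r_1(z)\}+\lambda\cos(\Omega s)\{\sin\omega z-r_2(z)\}.$$

Then $G$ is within $e^{-5k}$ of $\lambda\sin(\Omega s+\omega z)$, and $|G|\le a$.

Write $x=(x_1,x')$ and $n=d-1$. For a unit vector $v\in\mathbb R^n$, let $G_v(x)=G(x_1,v\cdot x')$. Let $P_v$ have standard normal $\mu$ and posterior $q_0(x_1)+G_v(x)$, which lies in $[0,1]$. Let $P_\circ$ have the same $\mu$ and posterior $q_0(x_1)$.

The rest is a version of the hidden direction argument of Diakonikolas, Kane and Stewart (2017). For fixed $s$, the Hermite expansion of $G(s,\cdot)$ contains only degrees above $k$. So, with inner products in $L_2(\mu)$,

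$$|\langle G_v,G_{v'}\rangle|\le\tfrac14|v\cdot v'|^k .$$

If $v$ and $v'$ are independent and uniform, then $E(v\cdot v')^{2k}\le(2k-1)!!/n^k\le(k/n)^k$. For any function $F$ with $|F|\le2$, the Cauchy–Schwarz inequality in $L_2(\mu\times\mu)$ now gives

$$E\langle F,G_v\rangle^2\le\|F\|_2^2\,\big(E\langle G_v,G_{v'}\rangle^2\big)^{1/2}\le(k/n)^{k/2}\le T^{-4},$$

where the last step uses $n\ge k^2$. By Chebyshev's inequality,

$$P\big[\,|\langle F,G_v\rangle|>1/T\,\big]\le T^{-2}.\tag{6.2}$$

Under $P_v$, answer each query with its mean under $P_\circ$ whenever that answer is valid, and with its true mean otherwise. Fix $\pi$, and condition on any randomness used by the procedure. Consider the run in which every answer is the mean under $P_\circ$. The queries of this run and its output $\hat g_\pi$ do not depend on $v$.

The means of a query $\psi$ under $P_v$ and $P_\circ$ differ by $\langle\psi(\cdot,1)-\psi(\cdot,0),G_v\rangle$. Apply (6.2) to these functions and to $\hat g_\pi$. Except with probability $(T+1)/T^2\le2/T$, the actual run is this same run, and $|\langle\hat g_\pi,G_v\rangle|\le1/T$. On that event, under $P_v$,

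$$E[(Y-\pi)\hat g_\pi]\le U(\pi)+1/T .$$

For $\pi\in I$, (1.1) and Lemma 6.1 show that the excess risk is at least $2\Delta-e^{-5k}-1/T$. Since $\Delta\ge A^2$, this exceeds $\Delta$ for large $k$. This proves a) and b).

Finally, in case a) the function $q_0$ is constant, and all members of $\mathscr H_0$ have mean $1/2$. If $\hat g_\pi\in\mathscr H_0$, then $E[(q_0-\pi)(h-\hat g_\pi)]=0$ for every $\pi\in[0,1]$. The excess risk is then at least $4A-e^{-5k}-1/T>A$. This completes the proof of Theorem 3.

Theorem 4 rests on the following case of the main theorem of Bruna, Regev, Song and Tang (2021), written here for standard normal vectors. One observes independent copies of $(X',\Theta)$, where $X'$ is standard normal in $\mathbb R^n$ and $\Theta$ is an angle. Under the null hypothesis, $\Theta$ is uniform on the circle and independent of $X'$. Under the alternative, $\Theta$ is the angle $\omega v\cdot X'+\xi$. Here $\omega=6\sqrt n$, the $\xi$ are independent standard normal variables, and $v$ is a uniform unit vector common to all the observations. Their theorem says that a polynomial time test between these hypotheses yields quantum polynomial time algorithms approximating GapSVP and SIVP within polynomial factors.

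Suppose the algorithm of Theorem 4 exists. It may be assumed that $b\le1$. Apply Lemma 6.1 with this $\omega$, with $a=b/4$, and with $I=[a,1-a]$. For large $n$, $\Delta$ is of order $1/n$. Given an observation $(X',\Theta)$, draw an independent standard normal $X_1$, put $X=(X_1,X')$, and set $Y=1$ with probability

$$q_0(X_1)+\lambda e^{1/2}\sin(\Omega X_1+\Theta).$$

This is a probability because $\lambda e^{1/2}\le a$. Under both hypotheses $X$ is standard normal. Under the null hypothesis the posterior is $q_0(x_1)$. Under the alternative, since $Ee^{i\xi}=e^{-1/2}$, it is

$$q_0(x_1)+\lambda\sin(\Omega x_1+\omega v\cdot x').$$

Draw $\pi$ uniformly from $I$, run the algorithm with $\varepsilon=\Delta$, and estimate

$$E[(Y-\pi)\hat g_\pi]-U(\pi)$$

to within $\Delta/3$ from new observations. Under the null hypothesis this quantity is never positive. Under the alternative, Lemma 6.1 shows that it is at least $\Delta$ with probability at least $b-2a=b/2$. Repeating the experiment $O(1/b)$ times gives a polynomial time test with error probabilities below $1/10$. This completes the proof of Theorem 4.
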